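\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\K{\mathcal K}
\def\D{\mathcal D}
\def\PP{\mathcal P}
\def\co{\operatorname{co}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\title[A Hautus test for continuous stabilization]{A Hautus test for continuous stabilization:\\ general and control-polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a $C^1$ system $\dot x=f(x,u)$ in $\R^n$ near an equilibrium. We assume that $f(0,\cdot)$ is analytic and that the linearization $(A,B)$ satisfies $B\neq0$ and $\operatorname{rank}[A\ B]=n$. Nonconvex velocity sets and unstable uncontrollable modes are allowed. In the first part of the paper we prove that the system is locally stabilizable by a continuous time-invariant feedback under the following condition: for each left eigenvector $p$ of $A$ whose eigenvalue has nonnegative real part, the function $u\mapsto p^Tf(0,u)$ is not identically zero and, if $p$ is real, takes both signs in every neighborhood of $u=0$. The numbers of states and inputs are arbitrary. The closed loop has a Minimum Restraint Function, smooth away from the equilibrium, for any prescribed continuous nonnegative running cost which vanishes there at a H\"older rate.

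For systems $\dot x=Ax+P(u)$ satisfying the same assumptions, the condition is also necessary. In the second part we turn it into algebraic tests for near-control-affine and control-quadratic systems.
\end{abstract}

\maketitle

\section{Introduction}
Having in mind dynamics which are polynomial in the control, we study the local stabilization of
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad f(0,0)=0,\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}
By a \emph{stabilizing feedback} we mean a continuous map $k$, defined near the origin and with $k(0)=0$, such that the origin is locally asymptotically stable for $\dot x=f(x,k(x))$. We set
$$A:=D_xf(0,0),\qquad B:=D_uf(0,0),\qquad P(u):=f(0,u).$$

Lai, Motta and Rampazzo \cite{LMR}, extending \cite{MR}, proved that a \emph{$p_0$-Minimum Restraint Function} $W$ yields asymptotic controllability, with cost at most $W/p_0$. They also showed that, for control-polynomial dynamics, one may look for $W$ using the convex hull of the velocities. This hull can be much richer than the linearization: for their \emph{near-control-affine} systems, every monomial acts as an independent input. However, the additional directions are produced by rapid switching. We ask whether they are also available to a stabilizing feedback. We show that they are, under the following nondegeneracy assumption.

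\medskip
\noindent{\bf Hypothesis R}: {\it $f$ is $C^1$ near $(0,0)$, $P$ is analytic near $0$, $B\ne0$, and $\operatorname{rank}[A\ B]=n$.}
\medskip

The rank condition is the linear form of Brockett's necessary condition \cite{Bro}. The classical Hautus test asks that $p^TB\neq0$ for every left eigenvector $p$ of $A$ whose eigenvalue has nonnegative real part. We replace $B$ by the whole map $P$.

\medskip
\noindent{\bf Hypothesis H}: {\it If $p\in\mathbb C^n\setminus\{0\}$, $p^TA=\lambda p^T$ and $\operatorname{Re}\lambda\ge0$, then $p^TP$ does not vanish identically near $u=0$. If moreover $p$ is real, then $p^TP$ takes both signs in every neighborhood of $u=0$.}
\medskip

Our main result is the following.

\begin{theorem}\label{main}
Assume Hypotheses {\bf R} and {\bf H}. Then:
\begin{itemize}
\item[\bf(i)] system \eqref{sys} has a stabilizing feedback $k$ which is $C^\infty$ away from the origin.
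\end{itemize}
Furthermore, let $p_0>0$ and $0<a_1<a\le1$, and let $l$ be a continuous running cost with $0\le l(x,u)\le C(|x|+|u|)^a$ near $(0,0)$. Then:
\begin{itemize}
\item[\bf(ii)] $k$ can be chosen together with a $p_0$-Minimum Restraint Function $W$ on a neighborhood $\Omega$ of $0$, of class $C^\infty$ away from the origin, such that $W(x)\le|x|^{a_1}$ and
\begin{equation}\label{dec}
\la\nabla W(x),f(x,k(x))\ra+p_0\,l(x,k(x))<0\qquad\forall x\in\Omega\setminus\{0\}.
\end{equation}
In particular, a closed-loop trajectory starting at $x\in\Omega$ has cost at most $W(x)/p_0$.
\end{itemize}
\end{theorem}

For linear systems with an input nonlinearity the test is exact.

\begin{theorem}\label{ham}
Let $f(x,u)=Ax+P(u)$, with $P(0)=0$, satisfy Hypothesis {\bf R}. The following are equivalent:
\begin{itemize}
\item[\bf(a)] there is a stabilizing feedback;
\item[\bf(b)] for every $\eps>0$, all states in some neighborhood of $0$ can be driven asymptotically to $0$ by open-loop controls with $|u|\le\eps$;
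\item[\bf(c)] Hypothesis {\bf H} holds.
\end{itemize}
\end{theorem}

For instance, a continuous \emph{scalar} feedback stabilizes
\begin{equation}\label{ex}
\dot x_i=x_i+u^{2i-1},\qquad i=1,\dots,n,
\end{equation}
although the linearization has $n-1$ unstable uncontrollable modes. For $n\geq 2$, no resulting closed loop has a convex Lyapunov function of class $C^1$ (Example \ref{noconvex}).

Let us compare these results with earlier work. An uncontrollable eigenvalue with positive real part rules out differentiable stabilizing feedbacks \cite{Bro,Son}. Continuous ones have been constructed in this situation for planar control-affine systems \cite{Kaw}, and for systems with a triangular or homogeneous structure \cite{CP,QL}. See \cite{CMJ} for an approach through local sections of $f$, and \cite{Cor,JSJ} for topological necessary conditions.

Spectral conditions like Hypothesis {\bf H} go back to Brammer \cite{Bra}. The closest work is that of Smirnov \cite{Smi}, who uses a convex process as a first approximation and obtains continuous stabilizers when the velocity sets are convex. Bressan and Rampazzo \cite{BR} applied his theory to the open-loop stabilization of mechanical systems by moving constraints. Without convexity, the general constructions from a control Lyapunov function give feedbacks which are relaxed \cite{Art}, time-periodic \cite{CR}, or discontinuous \cite{Hir,LM}. Theorem \ref{main} needs no convexity, no clock, and no structure beyond Hypotheses {\bf R} and {\bf H}.

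The proof starts from a Lyapunov function for the convexified system and corrugates its level sets. The corrugation and the iterated convex hulls of Section \ref{relsec} are adapted from Gromov's convex integration \cite{Gro,Spr}. Two obstacles have to be overcome. First, an equilibrium may disconnect the set of usable controls, as happens with a single input. Secondly, when the velocities lie in a plane, trajectories do not have enough room to turn around. Section \ref{mainsec} constructs Lyapunov functions which avoid both obstacles.

The paper is organized as follows. The rest of this section contains notation and some known facts. In Section \ref{mainsec} we deduce Theorems \ref{main} and \ref{ham} from Theorem \ref{rel}, whose proof occupies Section \ref{relsec}. Section \ref{polsec} deals with control-polynomial systems and with the limits of the test. A lemma on cones is proved in the Appendix.

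\subsection{Preliminary concepts and notation}
We only need the smooth case of the definition in \cite{LMR}, with target $\{0\}$.

\begin{definition}
Let $\Omega$ be an open neighborhood of $0$. A continuous function $W:\Omega\to[0,W_0[$, smooth on $\Omega\setminus\{0\}$ and vanishing only at $0$, is a \emph{$p_0$-Minimum Restraint Function} if $\{W\le c\}$ is compact for every $c<W_0$ and
$$\inf_u\big\{\la\nabla W(x),f(x,u)\ra+p_0\,l(x,u)\big\}<0\qquad\forall x\in\Omega\setminus\{0\}.$$
\end{definition}

\emph{Homogeneous} means positively homogeneous, of degree one unless otherwise stated. The \emph{degree} of a continuous homogeneous vector field which vanishes only at $0$ is its Brouwer degree on the unit ball. We write $\hat x=x/|x|$, and $\mathbf e_1$ for the first basis vector of $\R^m$. We use Hopf's theorem: maps from a $d$-sphere to the $d$-sphere, or from a $d$-disc to the $d$-sphere sending the boundary to a given point, are classified up to homotopy by their degree when $d\ge1$. We also use the following result.

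\begin{theorem}[\cite{Bra}]\label{brammer}
Let $\K\subseteq\R^d$ be a closed convex cone and let $F$ be a $d\times d$ matrix. Suppose that no complex left eigenvector of $F$ vanishes on $\K$, and that no real left eigenvector is nonnegative on $\K$. Then every state of $\dot z=Fz+w$, $w\in\K$, can be steered to $0$ in finite time.
\end{theorem}

\section{Stabilizing feedbacks and Minimum Restraint Functions}\label{mainsec}

Hypotheses {\bf R} and {\bf H} are in force until the end of the proof of Theorem \ref{main}.

\subsection{A normal form}
Replacing $u$ by $u+Kx$ preserves $P$ and both hypotheses. Indeed, {\bf H} is automatic for eigenvectors with $p^TB\ne0$, and the other left eigenvectors, with their eigenvalues, are the same for $A$ and $A+BK$. Since $B\neq0$, we may thus assume that the controllable eigenvalues of $A$ consist of a simple zero and of numbers with negative real part. By the rank condition, zero is not an uncontrollable eigenvalue. Hence we have an $A$-invariant splitting
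$$\R^n=\R e\oplus X_s\oplus X_u,\qquad Ae=0,\qquad \operatorname{Im}B\subseteq X_0:=\R e\oplus X_s .$$
Here $A$ is Hurwitz on $X_s$, and $A_u:=A|_{X_u}$ is invertible, with eigenvalues of nonnegative real part.

We choose coordinates in which the splitting is orthogonal and $|e|=1$. This is harmless for Theorem \ref{main}, because $a_1$ may be slightly increased. We write
$$x=y+z,\quad y\in X_0,\quad z\in X_u,\qquad \alpha=\alpha(x):=\la e,x\ra,$$
and denote by $\bar w$ the projection of a vector $w$ on $X_u$.

As $A^Te=0$, we have $B^Te\ne0$. After a linear change of the control, $B^Te=\mathbf e_1$. By the inverse function theorem we can take $\la e,f(x,u)\ra$ as the new first control. This leaves $A$ and $B$ unchanged and gives
\begin{equation}\label{nf}
\la e,f(x,u)\ra=u_1 .
\end{equation}
All assumptions of Theorem \ref{main} are preserved.

Set $b:=B\mathbf e_1$, so that $\la e,b\ra=1$. The map $y\mapsto Ay-\alpha b$ is Hurwitz on $X_0$. Fix a positive definite quadratic form $Q$ on $X_0$ with
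\begin{equation}\label{Q}
\la\nabla Q(y),Ay-\alpha b\ra=-|y|^2 .
\end{equation}

Let $r_0$ be small and let $U_j:=\{|u|<2^{-j}r_0\}$, $j\geq0$. By analyticity, $P$ spans the same subspace $S\supseteq\operatorname{Im}B$ on every nonempty open subset of $U_0$. Let $C_j$ be the convex cone generated by $P(U_j)$ and $\operatorname{Im}B$, and let $\K_j$ be the closure of its projection on $X_u$. These cones decrease with $j$ and have a common span $\bar S$. Reducing $r_0$, we may assume that either all of them equal $\bar S$ or none does. By Hypothesis {\bf H}, each pair $(A_u,\K_j)$ satisfies the assumptions of Theorem \ref{brammer}.

In what follows, a parameter $\tau\in[0,+\infty[$ measures how small the controls are, and $\lfloor\tau\rfloor$ is its integer part. The next lemma is proved in the Appendix.

\begin{lemma}\label{cone}
Let $X_u\ne\{0\}$. Let $w^0_\tau(z)\in\K_{\lfloor\tau\rfloor+1}$ be continuous in $(z,\tau)$ and homogeneous in $z$. Suppose that $A_uz+w^0_\tau(z)$ vanishes only at $0$ and has degree $(-1)^{\dim X_u}$. Then there exist:
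\begin{itemize}
\item a function $V_\tau(z)$, of class $C^1$ in $(z,\tau)$, positive definite and homogeneous of degree two in $z$;
\item maps $w_{s,\tau}(z)\in\K_{\lfloor\tau\rfloor}$ and $\pi_{s,\tau}(z)\in X_u$, $s\in[0,1]$, jointly continuous and homogeneous in $z$,
\end{itemize}
such that $w_{0,\tau}=w^0_\tau$, $\pi_{1,\tau}=\nabla V_\tau$, and
$$\la\pi_{s,\tau}(z),A_uz+w_{s,\tau}(z)\ra<0\qquad\forall z\ne0 .$$
\end{lemma}

\subsection{The first approximation}
Let $\PP:=S^{n-1}\times[0,1]\times[0,+\infty[$, and let $p:\PP\to\R^n$ be continuous. A \emph{witness} at $(\hat x,s,\tau)\in\PP$ is one of the following, where $p$ is evaluated at that point:
\begin{itemize}
\item[(I)] a control $u$ with $|u|<2^{1-\tau}r_0$ and $\la p,P(u)\ra<0$;
\item[(II)] a vector $\nu\in\R^m$ with $\la p,A\hat x+B\nu\ra<0$.
\end{itemize}
The \emph{sign} of a witness is the sign of its first component. A witness clearly exists if
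\begin{equation}\label{wit}
\la p,A\hat x+w\ra<0\quad\text{for some }w\in C_{\lfloor\tau\rfloor}.
\end{equation}
We define a subspace $Z\supseteq\R e$ by
$$Z:=\begin{cases}\R^n&\text{if }X_u=\{0\},\\ \{x:Ax\in S\}&\text{if }X_u\ne\{0\},\ \dim S=2,\\ \R e&\text{if }X_u\ne\{0\},\ \dim S\ge3.\end{cases}$$
There are no other cases, since $S=\R b$ forces $X_u=\{0\}$ by Hypothesis {\bf H}. Away from $Z$, neither of the obstacles mentioned in the Introduction will occur.

\begin{proposition}\label{model}
There exist a linear feedback $k_0(x)=\pm\alpha\mathbf e_1$, a continuous map $p:\PP\to\R^n$, and a function $W_\tau(x)$, of class $C^1$ in $(x,\tau)$, positive definite and homogeneous of degree two in $x$, with the following properties. Every point of $\PP$ has a witness, $k_0(\hat x)$ is a witness of type {\rm(II)} at $(\hat x,0,\tau)$, and $p(\hat x,1,\tau)=\nabla W_\tau(\hat x)$. Moreover, one of the following holds.
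\begin{itemize}
\item[\bf(A)] $k_0(\hat x)$ is a witness of type {\rm(II)} at $(\hat x,s,\tau)$ whenever $\hat x\in Z$.
\item[\bf(B)] $Z=\R e$, $k_0=\alpha\mathbf e_1$, and each point $(\pm e,s,\tau)$ has a witness of sign $\pm$.
\item[\bf(C)] $k_0=\alpha\mathbf e_1$, and there is a continuous function $\kappa$ on $\PP$ with $\kappa(\hat x,0,\tau)=\alpha(\hat x)$ such that each point where $\pm\kappa>0$ has a witness of sign $\pm$, and $\nu=0$ is a witness where $\kappa=0$.
\end{itemize}
\end{proposition}

\begin{proof}
If $X_u=\{0\}$, take $k_0=-\alpha\mathbf e_1$, $W_\tau=Q$ and $p=\nabla Q$. Then {\bf(A)} holds. From now on let $X_u\neq\{0\}$.

\smallskip
{\it A cascade construction.} Suppose that we are given a family $w^0_\tau$ as in Lemma \ref{cone}, a vector $q\in X_u$, and a smooth function $\mu(\tau)$. Put $\tilde y:=y-\mu(\tau)\la q,z\ra e$ and, for a smooth $\eps(\tau)>0$,
\begin{equation}\label{casc}
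\begin{aligned}
W_\tau(x)&:=V_\tau(z)+\eps(\tau)Q(\tilde y),\\
p(x,s,\tau)&:=\pi_{s,\tau}(z)+\eps(\tau)\nabla_x[Q(\tilde y)] .
\end{aligned}
\end{equation}
Suppose that a vector $w$ satisfies
\begin{equation}\label{good}
|w|\le L|z|,\qquad\la\pi_{s,\tau}(z),A_uz+\bar w\ra\le-\gamma|z|^2
\end{equation}
for some $L,\gamma>0$. Since $\bar b=0$, \eqref{Q} gives
$$\la p,Ax-\alpha b+w\ra\le\eps\big(-|\tilde y|^2+L'|\tilde y||z|\big)-\gamma|z|^2,$$
where $L'$ depends only on $L$, $q$ and a bound for $|\mu|$. So, if $L$ and $\gamma$ can be taken uniform for bounded $\tau$, a sufficiently small function $\eps$ gives
\begin{equation}\label{neg}
\la p,Ax-\alpha b+w\ra<0\qquad(x\ne0).
\end{equation}
By Lemma \ref{cone}, homogeneity and compactness, for every $(z,s,\tau)$ some $w\in C_{\lfloor\tau\rfloor}$ satisfies \eqref{good}, with such uniform constants. Hence \eqref{wit} holds, and every point has a witness. Below we shall also apply \eqref{neg} to some other specified vectors $w$, reducing $\eps$ if necessary.

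\smallskip
{\it The case $\det(-A_u)>0$.} The field $A_uz$ has degree $(-1)^{\dim X_u}$. We use \eqref{casc} with $w^0_\tau=0$ and $q=0$, and we take $k_0=-\alpha\mathbf e_1$. At $s=0$, \eqref{good} holds with $w=0$, so $k_0$ is a witness there.

To obtain {\bf(A)}, we check that \eqref{good} holds with $w=0$ for all $s$ when $x\in Z$. If $\dim S\ge3$, then $z=0$ and this is obvious. If $\dim S=2$, then $\bar S$ is a line, which contains $A_uz$. For $z\ne0$, the vector $A_uz+w_{s,\tau}(z)$ moves continuously in $\bar S\setminus\{0\}$, starting from $A_uz$. So it is a positive multiple of $A_uz$, and $\la\pi_{s,\tau}(z),A_uz\ra<0$. Compactness gives the constant $\gamma$.

\smallskip
{\it Preparation for the case $\det(-A_u)<0$.} Now there are $\lambda>0$ and $q\in X_u\setminus\{0\}$ with $A^Tq=\lambda q$. Write $\zeta:=\la q,x\ra$, and take $k_0=\alpha\mathbf e_1$.

The function $\la q,P\ra$ takes both signs in each $U_j$ and vanishes on no open subset. It therefore takes values of opposite signs at two points of $U_j$ lying on opposite sides of $\{u_1=0\}$. One of the two possible sign patterns occurs for infinitely many $j$, hence for all $j$. Replacing $q$ by $-q$ if necessary, we obtain $u^j_\pm\in U_j$ with
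\begin{equation}\label{sides}
\pm(u^j_\pm)_1>0,\qquad\pm\la q,P(u^j_\pm)\ra>0 .
\end{equation}

{\it The case $\det(-A_u)<0$, $\dim S\ge3$.} For $\tau\in[j,j+1]$, let $v_\pm(\tau)$ move linearly from $P(u_\pm^{j+1})$ to $P(u_\pm^{j+2})$. Set
$$g_\pm:=\frac{v_\pm-\la e,v_\pm\ra b}{|\la q,v_\pm\ra|},\qquad G(\omega):=\max\{\omega,0\}\,g_++\max\{-\omega,0\}\,g_- .$$
Then $G(\omega)\in C_{\lfloor\tau\rfloor+1}$, $\la e,G(\omega)\ra=0$ and $\la q,G(\omega)\ra=\omega$. For $\theta\in[0,\pi]$ consider
$$Y_\theta(x):=Ax+(\alpha\cos\theta-\zeta\sin\theta)\,b+G\big(\alpha\sin\theta+\lambda\zeta\cos\theta-\lambda\zeta\big).$$
We have
$$\la e,Y_\theta\ra=\alpha\cos\theta-\zeta\sin\theta,\qquad\la q,Y_\theta\ra=\alpha\sin\theta+\lambda\zeta\cos\theta .$$
So $Y_\theta(x)=0$ implies $\alpha=\zeta=0$, then $Ax=0$, and finally $x=0$. At the endpoints,
$$Y_0=Ax+Bk_0(x),\qquad Y_\pi=Ax-\alpha b+G(-2\lambda\zeta).$$

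Let $w^0_\tau(z)$ be the projection of $G(-2\lambda\zeta)$ on $X_u$. The $q$-component of $A_uz+w_\tau^0(z)$ is $-\lambda\zeta$, and this field equals $A_uz$ on $\{\zeta=0\}$. Both facts persist while $g_-$ is moved linearly to $-g_+$. This gives a homotopy, without zeros for $z\neq0$, to a linear map with determinant $-\det A_u$. Thus the degree is $(-1)^{\dim X_u}$, and we may use \eqref{casc}.

At the points $x=\pm e$, writing $v_\pm=v_\pm^0+\bar v_\pm$ with $v_\pm^0\in X_0$, we find
$$\la p,v_\pm\ra=\eps\big(\pm\la\nabla Q(e),v_\pm^0\ra-2\mu\,|\la q,v_\pm\ra|\,Q(e)\big).$$
We choose $\mu(\tau)$ so large that these numbers are negative, and then we choose $\eps(\tau)$. By \eqref{neg} we may also assume $\la p(\hat x,0,\tau),Y_\pi(\hat x)\ra<0$.

It remains to precede this homotopy with one along $Y_\theta$. We require
\begin{equation}\label{sel}
\la p,Y_\theta(\hat x)\ra<0\ \text{ for all }\hat x,\qquad\la p,v_\pm\ra<0\ \text{ at }\hat x=\pm e .
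\end{equation}
Since $\pm\la q,Y_\theta(\pm e)\ra=\sin\theta\ge0$ and $\pm\la q,v_\pm\ra>0$, the vector $Y_\theta(\pm e)$ is never a negative multiple of $v_\pm$. So \eqref{sel} can be satisfied at each point. The conditions are open and convex in $p$, and a partition of unity gives a solution which is continuous in $(\hat x,\theta,\tau)$. At $\theta=\pi$ we join it linearly to the initial value of \eqref{casc}, which also satisfies \eqref{sel}.

Concatenate these homotopies. Witnesses exist everywhere by \eqref{wit}, and $k_0$ is a witness at the initial time. Since $\la p,v_\pm\ra<0$ at $\pm e$ throughout, one of $u_\pm^{j+1}$, $u_\pm^{j+2}$ is a witness there. This proves {\bf(B)}.

\smallskip
{\it The case $\det(-A_u)<0$, $\dim S=2$.} Choose $g\in S$ with $\la e,g\ra=0$ and $\la q,g\ra=1$. Then $P(u)=u_1b+\la q,P(u)\ra g$. By \eqref{sides} there is a smooth $\delta(\tau)>0$ such that $b_\tau:=b+\delta(\tau)g$ satisfies
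\begin{equation}\label{btau}
\pm b_\tau\in\operatorname{cone}\{\pm b,P(u^j_\pm)\},\qquad\tau\in[j,j+1].
\end{equation}

The pair $(A,b_\tau)$ is stabilizable. Indeed, $\la e,b_\tau\ra=1$, and a left eigenvector of $A_u$ vanishes on $b$ but not on $S$, hence not on $b_\tau$. The algebraic Riccati equation with identity weights provides a linear form $\kappa_\tau$ making $Ax+\kappa_\tau(x)b_\tau$ stable, and a quadratic Lyapunov function $W_\tau$ for this field, both smooth in $\tau$.

For any linear form $\kappa$, row operations give
$$\det(A+b_\tau\kappa)=\kappa(e)\det(A|_{X_s})\det A_u .$$
Since $\det(-A_u)<0$, stability implies $\kappa_\tau(e)>0$. Consequently the fields
$$Y_s(x):=Ax+\kappa(x,s,\tau)\,b_\tau,\qquad\kappa(x,s,\tau):=(1-s)\alpha+s\kappa_\tau(x),$$
vanish only at $0$.

The vectors $Y_0(\hat x)$ and $A\hat x+\alpha b$ are nonzero and never point in opposite directions: they have the same $e$-component $\alpha$, and coincide when $\alpha=0$. A partition of unity thus gives a continuous $p$ with $\la p,Y_s\ra<0$ everywhere, with $\la p,A\hat x+\alpha b\ra<0$ at $s=0$, and with $p=\nabla W_\tau$ at $s=1$.

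Where $\kappa=0$, the vector $\nu=0$ is a witness. Where $\pm\kappa>0$, \eqref{btau} shows that either $u^j_\pm$ is a witness, or $\nu=\pm t\mathbf e_1$ is one for some $t\ge0$. In the latter case we can take $t>0$, by openness. This proves {\bf(C)}.
\end{proof}

\subsection{Proof of the main results}
We use Theorem \ref{rel} below, and the notion of \emph{linked} controls from Definition \ref{link}.

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to prove {\bf(ii)} with a stabilizing $k$ which is smooth away from $0$, since one can take $l=0$.

Take a locally finite open cover $(\mathcal O_i)$ of $\PP$, with compact closures, and for each $i$ a witness which is valid on $\overline{\mathcal O_i}$. We allow the function $k_0(\hat x)$ as a witness of type (II). We make the choices as follows.
\begin{itemize}
\item In cases {\bf(A)} and {\bf(B)}, the set $\{\hat x\in Z\}$ is covered by \emph{special} sets, which carry the witnesses given by Proposition \ref{model}. In case {\bf(B)} we require $\pm\alpha>0$ on the special sets around $\pm e$. The other sets have closures disjoint from $\{\hat x\in Z\}$. Let $\mathcal F$ be the union of these closures. It is closed.
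\item In case {\bf(C)}, each set either lies in $\{\pm\kappa>0\}$ and carries a witness of sign $\pm$, or carries the witness $\nu=0$.
\end{itemize}
Define $u^i(x):=u$ for a witness of type (I), and $u^i(x):=|x|\nu$ for one of type (II). Fix $a_1<a_2<a$. In what follows, ``$x$ small'' means $0<|x|\le\eta(\tau)$, where $\eta$ is a sufficiently small positive continuous function. Constants are uniform for bounded $\tau$, and controls are restricted to the ball $U(\tau):=\{|u|<2^{1-\tau}r_0\}$.

\smallskip
{\it Strict inequalities.} As $x\to0$,
$$f(x,u)=P(u)+o(1),\qquad f(x,|x|\nu)=|x|\big(A\hat x+B\nu+o(1)\big).$$
Hence, for $(\hat x,s,\tau)\in\mathcal O_i$ and $x$ small, we have $u^i(x)\in U(\tau)$ and
\begin{equation}\label{margin}
\la p,f(x,u^i(x))\ra\le\begin{cases}-\gamma&\text{in type (I)},\\-\gamma|x|&\text{in type (II)},\end{cases}
\end{equation}
with $\gamma>0$. The second inequality also holds for $k_0$ at $s=0$.

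\smallskip
{\it Links.} By \eqref{nf}, two controls whose first components have the same nonzero sign are linked by the segment between them. If $f(x,0)\ne0$, the control $0$ is linked in the same way to any $u$ with $u_1\neq0$. Indeed, a convex combination of velocities along that segment has zero $e$-component only if it equals $f(x,0)$.

In case {\bf(C)} this shows that the controls $u^i(x)$ present at a point are linked to each other, and to $k_0(x)$ when $s=0$. In cases {\bf(A)} and {\bf(B)} the same holds outside $\mathcal F$, where only special sets occur.

On $\mathcal F$, the direction $\hat x$ stays away from $Z$ for bounded $\tau$. So $f(x,0)\ne0$ for $x$ small, and by \eqref{nf} the set $\{u\in U(\tau):f(x,u)\ne0\}$ is connected. Its velocities span at least three dimensions. If $\dim S\ge3$, use three fixed controls with independent values of $P$. If $\dim S=2$, use two such controls together with $f(x,0)/|x|$, which is close to $A\hat x\notin S$. Thus all controls with nonzero velocity are linked at these points.

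\smallskip
{\it Slow variation of $\tau$.} Choose a smooth $\varphi$ on $[0,+\infty[$ with $\varphi\ge-\log\eta$ and $\varphi'\ge\max\{1,1/\eta\}$. The relation $\rho=\exp(-\varphi(\tau))$ defines $\tau(\rho)$ for $0<\rho\le\rho_0:=\exp(-\varphi(0))$, with
$$\rho\le\eta(\tau(\rho)),\qquad\rho\,|\tau'(\rho)|\le\eta(\tau(\rho)),\qquad\tau(\rho)\to+\infty\ \text{ as }\rho\to0 .$$
On $\D:=\{0<|x|<\rho_0\}$ put $\tau=\tau(|x|)$ and $W^*(x):=W_{\tau}(x)^{a_2/2}$. Then
$$\nabla W^*(x)=\frac{a_2}2\,W_\tau(\hat x)^{a_2/2-1}|x|^{a_2-1}\Big(p(\hat x,1,\tau)+|x|\,\tau'(|x|)\,\partial_\tau W_\tau(\hat x)\,\hat x\Big).$$

Consider a control $u^i(x)$ present at $s=1$. If $\eta$ is small enough, \eqref{margin} shows that $\la\nabla W^*,f(x,u^i(x))\ra$ is at most $-\gamma'|x|^{a_2-1}$ in type (I), and at most $-\gamma'|x|^{a_2}$ in type (II). Here $\gamma'>0$ does not depend on $\varphi$. The corresponding costs are $O(1)$ and $O(|x|^a)$. Since $a_1<a_2<a\le1$, we may therefore fix $\eta$ so that
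$$\la\nabla W^*(x),f(x,u^i(x))\ra+p_0\,l(x,u^i(x))<0,\qquad 2W^*(x)\le|x|^{a_1}.$$

{\it Conclusion.} The assumptions of Theorem \ref{rel} hold for $\mathcal U=\{(x,u):x\in\D,\ u\in U(\tau(|x|))\}$, with $p$ and the cover pulled back by $(x,s)\mapsto(\hat x,s,\tau(|x|))$. We obtain a smooth $W$ with $|W-W^*|<W^*/2$, and a continuous $k$ satisfying \eqref{dec} on $\D$. Moreover $|k(x)|<2^{1-\tau(|x|)}r_0$, which tends to $0$ with $x$.

Return to the original control variable. Since \eqref{dec} is strict, we can smooth $k$ on $\D$, changing it by less than $|x|$ and preserving \eqref{dec}. Set $k(0)=0$ and $W(0)=0$.

For small $W_0>0$, the set $\Omega:=\{W<W_0\}$ is relatively compact in $\{|x|<\rho_0\}$, and $W$ is a $p_0$-Minimum Restraint Function on it. By \eqref{dec}, $W$ decreases strictly along every closed-loop solution while the solution is nonzero. The rate of decrease is bounded away from zero on compact subsets of $\Omega\setminus\{0\}$. So the origin is asymptotically stable, and integrating \eqref{dec} gives the cost bound.
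\end{proof}

\begin{proof}[Proof of Theorem \ref{ham}]
Clearly {\bf(a)} implies {\bf(b)}, and {\bf(c)} implies {\bf(a)} by Theorem \ref{main}. Suppose that {\bf H} fails for $(p,\lambda)$. Along trajectories,
$$\frac d{dt}\,p^Tx=\lambda\,p^Tx+p^TP(u).$$
If $p^TP=0$ near $0$, then $|p^Tx|$ is nondecreasing under small controls. If $p$ is real and, say, $p^TP\ge0$ near $0$, then $p^Tx$ is nondecreasing under small controls once it is positive. In both cases {\bf(b)} fails.
\end{proof}

\section{The relaxed problem}\label{relsec}

In this section $\D\subseteq\R^n$ and $\mathcal U\subseteq\D\times\R^m$ are open sets, $f$ and $l$ are merely continuous on $\mathcal U$, and $p_0\ge0$. We set
$$N_0(x):=\{u:(x,u)\in\mathcal U,\ f(x,u)\ne0\}.$$

\begin{definition}\label{link}
Two controls in $N_0(x)$ are \emph{linked} at $x$ if at least one of the following holds:
\begin{itemize}
\item[i)] they are joined by a path in $N_0(x)$ such that the convex hull of its velocities does not contain $0$;
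\item[ii)] they lie in a connected component of $N_0(x)$ whose velocities span a space of dimension at least three.
\end{itemize}
\end{definition}

\begin{theorem}\label{rel}
Let $W^*\in C^1(\D)$, and let $p:\D\times[0,1]\to\R^n$ and $k_0:\D\to\R^m$ be continuous. Let $(O_i)$ be an open cover of $\D\times[0,1]$, with maps $u^i:\D\to\R^m$. Call $u^i(x)$ a \emph{choice} at $(x,s)$ if $(x,s)\in O_i$. Assume that:
\begin{itemize}
\item[\bf(a)] each choice $u$ at $(x,s)$ belongs to $N_0(x)$ and satisfies $\la p(x,s),f(x,u)\ra<0$;
\item[\bf(b)] any two choices at the same point are linked;
\item[\bf(c)] {\bf(a)} and {\bf(b)} remain true if $k_0(x)$ is added to the choices at $(x,0)$;
\item[\bf(d)] each choice $u$ at $(x,1)$ satisfies $\la\nabla W^*(x),f(x,u)\ra+p_0\,l(x,u)<0$.
\end{itemize}
Then, for every continuous $\eps:\D\to\,]0,+\infty[$, there are $W\in C^\infty(\D)$ and a continuous feedback $k(x)\in N_0(x)$ such that $|W-W^*|<\eps$ and
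$$\la\nabla W(x),f(x,k(x))\ra+p_0\,l(x,k(x))<0\qquad\forall x\in\D .$$
\end{theorem}

\subsection{Preliminary results}
Let $E_0:=\R^m$ and $E_{j+1}:=C([0,1],E_j)$, with the sup norm. We identify $E_j$ with the constant paths in $E_{j+1}$. Inductively, let $N_{j+1}(x)$ be the set of paths $\gamma$ in $N_j(x)$ such that $0\notin\co f(x,\gamma([0,1]))$, and put
$$(l,f)(x,\gamma):=\int_0^1(l,f)(x,\gamma(t))\,dt .$$
These definitions are consistent with the inclusions $N_j(x)\subseteq N_{j+1}(x)$. The set $\{(x,a):a\in N_j(x)\}$ is open in $\D\times E_j$. On this set $(l,f)$ is continuous and $f\ne0$.

We call the elements of $N_j(x)$ \emph{generalized controls} of level at most $j$. A path of generalized controls is understood to be continuous in some $E_j$. A \emph{generalized feedback} is a map $\sigma(x)\in\bigcup_jN_j(x)$ which, locally in $x$, is continuous with values in some $E_j$.

The following \emph{ramp construction} is used throughout. Let $\gamma$ be a path of generalized controls at $x$ such that the convex hull of its velocities misses $0$. For small $\delta>0$ and $\theta\in[0,1]$, set
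\begin{equation}\label{ramp}
\gamma^\theta(t):=\gamma\Big(\min\Big\{1,\max\Big\{0,\frac{t-1+\theta(1+\delta)}{\delta}\Big\}\Big\}\Big).
\end{equation}
Then $\theta\mapsto\gamma^\theta$ is a path of generalized controls from $\gamma(0)$ to $\gamma(1)$. The values $(l,f)(x,\gamma^\theta)$ lie in the convex hull of the values along $\gamma$. They are within $O(\delta)$ of the segment joining the two end values, since $\gamma^\theta(t)\in\{\gamma(0),\gamma(1)\}$ outside an interval of length $\delta$.

At a fixed $x$, write $a\sim_pa'$ if $a$ and $a'$ are joined by a path of generalized controls along which $\la p,f\ra<0$. The ramp construction shows that
\begin{equation}\label{change}
a\sim_pa',\quad\la p',f(x,a)\ra<0,\quad\la p',f(x,a')\ra<0\quad\Longrightarrow\quad a\sim_{p'}a' .
\end{equation}

\begin{lemma}\label{straight}
If $u,u'$ are linked at $x$ and $\la p,f\ra<0$ at both, then $u\sim_pu'$.
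\end{lemma}

\begin{proof}
We omit $x$. Say that $a$ \emph{sees} $a'$ if they are joined by a path of generalized controls such that the convex hull of its velocities misses $0$. By \eqref{ramp}, the velocities can then be kept arbitrarily close to the segment $[f(a),f(a')]$. So it suffices to prove that $u$ sees $u'$, and only case ii) of Definition \ref{link} needs an argument. We also obtain a \emph{triangle rule}: if $a$ sees $a'$, $a'$ sees $a''$, and $0\notin\co\{f(a),f(a'),f(a'')\}$, then $a$ sees $a''$.

Take a path in the given component which visits $u$, $u'$ and three controls with independent velocities. A fine subdivision gives a chain $c_0,\dots,c_N$, containing these five controls, in which consecutive terms see each other.

Temporarily discard each term whose velocity is a positive multiple of that of the preceding one. By the triangle rule, consecutive remaining terms see each other, and their velocities are independent. These velocities do not all lie in a plane. Hence three consecutive remaining terms $c,c',c''$ have independent velocities.

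Join $c,c',c''$ by a path $\Gamma$ whose velocities lie in an open half-space bounded by a hyperplane through $0$. For every continuous $\rho:[0,1]\to[0,1]$, the generalized control $\Gamma\circ\rho$ sees $c'$, as one checks by deforming $\rho$ to a constant. The velocities of these generalized controls approximate every point of the triangle $\co\{f(c),f(c'),f(c'')\}$. This triangle is not covered by finitely many linear subspaces of dimension at most two. So we can choose $a=\Gamma\circ\rho$ with $f(a)$ outside all the spaces
$$\operatorname{span}\{f(c_{i-1}),f(c_i)\},\qquad\operatorname{span}\{f(u),f(u')\}.$$
The triangle rule, applied along the original chain in both directions from $c'$, shows that $a$ sees every $c_i$. Since $0\notin[f(u),f(u')]$, one more application shows that $u$ sees $u'$.
\end{proof}

\begin{lemma}\label{mix}
Let $p,p':\D\to\R^n$ be continuous, and let $\sigma$ be a generalized feedback with $\la p(x),f(x,\sigma(x))\ra<0$ on $\D$. For a constant $c\ge0$, set
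$$g(x,a):=\la p'(x),f(x,a)\ra+c\,l(x,a),\qquad F:=\{x:g(x,\sigma(x))\ge0\}.$$
Suppose that for each $x\in F$ there is $u\in N_0(x)$ with $u\sim_{p(x)}\sigma(x)$ and $g(x,u)<0$. Then there is a generalized feedback $\sigma'$, equal to $\sigma$ outside any prescribed neighborhood of $F$, such that $g(x,\sigma'(x))<0$ and $\sigma'(x)\sim_{p(x)}\sigma(x)$ for all $x$.
\end{lemma}

\begin{proof}
For $x_0\in F$, take a path $\gamma$ from $\sigma(x_0)$ to the given control $u$, with $\la p(x_0),f\ra<0$. For $x$ near $x_0$, the path
$$\gamma_x(t):=\gamma(t)+(1-t)\big(\sigma(x)-\sigma(x_0)\big)$$
joins $\sigma(x)$ to $u$ through generalized controls at $x$ with $\la p(x),f\ra<0$. Also $g(x,u)<0$.

Choose a locally finite family of such neighborhoods $D_i$, relatively compact in the prescribed neighborhood of $F$, with paths $\gamma^i_x$ ending at controls $v_i$. We can do this so that there are compact sets $K_i\subset D_i$ whose interiors cover $F$. Take continuous cut-offs $\chi_i:\D\to[0,1]$, compactly supported in $D_i$ and equal to $1$ on $K_i$. On the closed set $K_0:=\D\setminus\bigcup_{i\geq1}\operatorname{int}K_i$ we have $g(x,\sigma(x))<0$.

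We construct $\sigma_0=\sigma,\sigma_1,\dots$ with two properties: $g(x,\sigma_i(x))<0$ on $K_0\cup\dots\cup K_i$, and $\sigma_i$ is homotopic to $\sigma$ through generalized feedbacks with $\la p,f\ra<0$. Given $\sigma_{i-1}$ and $x\in D_i$, follow the homotopy back to $\sigma(x)$ and then follow $\gamma^i_x$. This gives a path $\Gamma_x$ from $\sigma_{i-1}(x)$ to $v_i$, continuous in $x$, with $\la p,f\ra<0$. Using \eqref{ramp}, set
$$\sigma_i(x):=\Gamma_x^{\chi_i(x)}\ \text{ in }D_i,\qquad\sigma_i:=\sigma_{i-1}\ \text{ elsewhere}.$$
The homotopy is continued by $\theta\mapsto\Gamma_x^{\theta\chi_i(x)}$.

On $K_i$ we have $\sigma_i=v_i$. On the compact set $\operatorname{supp}\chi_i\cap(K_0\cup\dots\cup K_{i-1})$, the function $g$ is negative at both ends of $\Gamma_x$. So it is negative at $\sigma_i(x)$ if $\delta$ is small. This completes the induction. The sequence $\sigma_i$ is locally eventually constant, and its limit is the required $\sigma'$.
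\end{proof}

\begin{lemma}\label{corr}
Suppose that $W^*\in C^1(\D)$ and a generalized feedback $\sigma$ satisfy
\begin{equation}\label{gen}
\la\nabla W^*(x),f(x,\sigma(x))\ra+p_0\,l(x,\sigma(x))<0\qquad\forall x\in\D .
\end{equation}
Then the conclusion of Theorem \ref{rel} holds.
\end{lemma}

\begin{proof}
After a fine $C^1$ approximation we may assume $W^*$ smooth. We lower the level of $\sigma$ by local modifications of the pair $(W^*,\sigma)$.

\smallskip
{\it The local step.} Let $\sigma$ have level at most $j+1$ near a point, and regard $\sigma(x)$ as a path in $E_j$. By separation, there are a ball $D$ around the point, with $\overline D\subset\D$, and a vector $\xi$ such that
\begin{equation}\label{xi}
\la\xi,f(x,\sigma(x)(t))\ra>0\qquad\forall x\in\overline D,\ t\in[0,1].
\end{equation}
Let $\chi:\D\to[0,1]$ be continuous, with compact support in $D$. We claim that we can change $W^*$ in $D$ by a smooth function of arbitrarily small sup norm, and replace $\sigma(x)$ by $\sigma(x)\circ\rho_x$, preserving \eqref{gen}. Here $\rho_x:[0,1]\to[0,1]$ is the identity where $\chi=0$, and is constant where $\chi=1$.

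Write $g(x,a):=\la\nabla W^*(x),f(x,a)\ra+p_0\,l(x,a)$. For $0\le\beta<1$ and $r\in[0,1]$, the map
$$R_{\beta,r}(t):=\min\Big\{\frac t{1-\beta},\ \max\Big\{r,\frac{t-\beta}{1-\beta}\Big\}\Big\}$$
sends Lebesgue measure on $[0,1]$ to $(1-\beta)\,dt+\beta\,\delta_r$. It is the identity for $\beta=0$. Let $\Lambda:\R/\mathbb Z\to[0,1]$ be the tent map, which preserves Lebesgue measure. For small $\delta>0$, set
$$\beta:=(1-\delta)\min\{2\chi,1\},\qquad\chi':=\max\{2\chi-1,0\},$$
$$a(x,\theta):=\sigma(x)\circ\big((1-\chi')R_{\beta,\Lambda(\theta)}+\chi'\Lambda(\theta)\big).$$
Let $\bar g(x):=\int_0^1g(x,a(x,\theta))\,d\theta$. Where $\chi\le1/2$, we have $\bar g(x)=g(x,\sigma(x))$. Elsewhere, $a(x,\theta)(t)=\sigma(x)(\Lambda(\theta))$ for $t$ in a set of measure at least $1-\delta$, so the same equality holds up to $O(\delta)$. Fix $\delta$ so that $\bar g<0$ on $\overline D$.

By \eqref{xi}, the speed $c(x,\theta):=\la\xi,f(x,a(x,\theta))\ra$ is positive. We reparametrize the circle by
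$$\vartheta:=\int_0^\theta c(x,\theta')\,d\theta'\Big/\int_0^1c(x,\theta')\,d\theta',$$
and from now on regard $a$ and $c$ as functions of $(x,\vartheta)$. The continuous function
$$h(x,\vartheta):=\frac{\bar g(x)-g(x,a(x,\vartheta))}{c(x,\vartheta)}$$
has mean zero in $\vartheta$, and vanishes where $\chi=0$. By mollification, approximate it uniformly by a smooth periodic $\tilde h$ with mean zero and with $x$-support compact in $D$. Put $\psi(x,\vartheta):=\int_0^\vartheta\tilde h(x,\vartheta')\,d\vartheta'$, and define the new pair by
$$\widetilde W(x):=W^*(x)+\eta\,\psi\big(x,\la\xi,x\ra/\eta\big),\qquad\tilde\sigma(x):=a\big(x,\la\xi,x\ra/\eta\big).$$
As $\nabla\widetilde W=\nabla W^*+\tilde h\,\xi+O(\eta)$, the left-hand side of \eqref{gen} for the new pair equals
$$g(x,a)+\tilde h\,c+O(\eta)=\bar g(x)+(\tilde h-h)\,c+O(\eta).$$
This is negative if first $\tilde h-h$, and then $\eta>0$, are small. The claim follows.

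\smallskip
{\it Iteration.} The local step lowers the level to at most $j$ where $\chi=1$. It leaves $\sigma(x)$ unchanged if $\sigma(x)$ is a constant path. Moreover, it only shrinks the range of the path $\sigma(x)$, so \eqref{xi} persists for other balls. Thus, if $\sigma$ has level at most $j+1$ on an open set, finitely many steps inside that set lower the level to at most $j$ on a given compact subset. Repeating this on shrinking neighborhoods, we reach level zero on any given compact set. All changes take place in a prescribed neighborhood of it, and no level ever increases.

Apply this successively to countably many compact sets covering $\D$, with a locally finite family of relatively compact neighborhoods. At the $i$-th stage, keep the change in the function below $2^{-i-1}\eps$, having kept the initial smoothing error below $\eps/2$. The process is locally finite and yields $W$ and $k$.
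\end{proof}

\subsection{Proof of Theorem \ref{rel}}
Take a locally finite continuous partition of unity $(\phi_i)_{i\ge1}$ on $\D$, with compact supports. Put $s_0:=0$ and $s_i:=\phi_1+\dots+\phi_i$. By splitting each $\phi_i$ into finitely many equal parts, we may assume that $(x,s_{i-1}(x))$ and $(x,s_i(x))$ always lie in a common member of the cover. Write $p^i(x):=p(x,s_i(x))$.

We construct generalized feedbacks $\sigma_i$ such that
\begin{equation}\label{inv}
\sigma_i(x)\sim_{p^i(x)}u\qquad\text{for every choice $u$ at }(x,s_i(x)).
\end{equation}
By {\bf(a)}, {\bf(b)} and Lemma \ref{straight}, it is enough to check \eqref{inv} for one choice. By {\bf(c)}, it holds for $\sigma_0:=k_0$.

Suppose that $\sigma_{i-1}$ is given. At each $x$ there is a control $u$ which is a choice at both $(x,s_{i-1}(x))$ and $(x,s_i(x))$. So Lemma \ref{mix} applies with $p=p^{i-1}$, $p'=p^i$ and $c=0$. It gives $\sigma_i$ with
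$$\la p^i(x),f(x,\sigma_i(x))\ra<0,\qquad\sigma_i(x)\sim_{p^{i-1}(x)}\sigma_{i-1}(x)\sim_{p^{i-1}(x)}u .$$
Now \eqref{change} gives \eqref{inv}.

At this step, the set $F$ of Lemma \ref{mix} lies in $\operatorname{supp}\phi_i$. Hence the changes can be confined to a locally finite family of sets. The limit $\sigma$ is then a generalized feedback, and $\sigma(x)\sim_{p(x,1)}u$ for all choices $u$ at $(x,1)$.

By {\bf(d)}, we can apply Lemma \ref{mix} once more, with $p=p(\cdot,1)$, $p'=\nabla W^*$ and $c=p_0$. We obtain a generalized feedback satisfying \eqref{gen}, and Lemma \ref{corr} concludes the proof.\qed

\section{Control-polynomial systems}\label{polsec}

Let
\begin{equation}\label{pol}
f(x,u)=f_0(x)+\sum_{1\le|\beta|\le d}u^\beta f_\beta(x),\qquad f_0(0)=0,
\end{equation}
where $\beta\in\mathbb N^m$ and the vector fields are $C^1$. Then $A=Df_0(0)$, and the columns of $B$ are the vectors $f_\beta(0)$ with $|\beta|=1$.

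\subsection{Near-control-affine systems}
Let $B_{\rm aff}$ be the matrix whose columns are \emph{all} the vectors $f_\beta(0)$, $|\beta|\geq1$. Thus $(A,B_{\rm aff})$ is the linearization of the affine system obtained by treating the monomials as independent inputs.

In a near-control-affine system \cite{LMR}, each $u_i$ occurs only with exponent $0$ or with one fixed odd exponent. Such systems satisfy the parity assumption of the next result.

\begin{corollary}\label{odd}
Let \eqref{pol} satisfy Hypothesis {\bf R}, and suppose that every $\beta$ with $f_\beta(0)\ne0$ has an odd entry. If $(A,B_{\rm aff})$ is stabilizable, the conclusions of Theorem \ref{main} hold. If $f_0$ is linear and the other $f_\beta$ are constant, stabilizability of $(A,B_{\rm aff})$ is also necessary for a stabilizing feedback to exist.
\end{corollary}

\begin{proof}
The polynomial $p^TP$ is zero if and only if $p^TB_{\rm aff}=0$. It has mean zero on every cube $[-r,r]^m$. So, if it is real and nonzero, it takes both signs in every neighborhood of $0$. Hence Hypothesis {\bf H} is the Hautus test for $(A,B_{\rm aff})$.
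\end{proof}

\begin{example}\label{noconvex}
In \eqref{ex} we have $A=I$, $B\neq0$, and $B_{\rm aff}$ is onto. So a stabilizing feedback $k$ exists.

Let $n\ge2$, and suppose that the closed loop had a convex strict Lyapunov function $W$ of class $C^1$. On a small sphere we would have $\la\nabla W,x\ra>0$, hence $\la\nabla W,P(k(x))\ra<0$. Thus $P\circ k$ would be homotopic to $-x$ without zeros, and would have nonzero degree. But $k$ would have constant sign on the sphere, so that $P\circ k$ would take values in an open half-space and have degree zero. This is a contradiction. The affine system, by contrast, has the control Lyapunov function $|x|^2$. The change of Lyapunov function in Lemma \ref{corr} is therefore unavoidable.
\end{example}

\subsection{Control-quadratic systems}
Quadratic dependence on the control is typical of mechanical systems driven by moving constraints \cite{BR,LMR}. Theorem \ref{main} immediately gives the following.

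\begin{corollary}
Assume Hypothesis {\bf R}, with $P(u)=Bu+P_2(u)$ and $P_2$ homogeneous quadratic. Suppose that for every left eigenvector $p$ of $A$ with $\operatorname{Re}\lambda\ge0$ and $p^TB=0$, the form $p^TP_2$ is nonzero, and is indefinite if $p$ is real. Then the conclusions of Theorem \ref{main} hold.
\end{corollary}

For instance, the systems
$$\ddot q=q+u_1u_2,\quad\dot h_1=u_1,\quad\dot h_2=u_2\qquad(q,h_1,h_2\in\R)$$
and
$$\dot z=(1+i)z+u^2,\quad\dot h=u\qquad(z\in\mathbb C,\ h\in\R)$$
have stabilizing feedbacks. In both, the linearization leaves the unstable modes untouched.

\begin{remark}
Our results are local, and they do not cover $B=0$. The rank condition cannot simply be dropped: $\dot x=(u,u^3)$ satisfies Hypothesis {\bf H} but violates Brockett's condition. For general $f$, Hypothesis {\bf H} is only sufficient, since it ignores the terms which are nonlinear in the state. For example, it fails for the stabilizable system $\dot x_1=u$, $\dot x_2=x_2-x_1^3$ of \cite{Kaw}.
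\end{remark}

\appendix
\section{Proof of Lemma \ref{cone}}

For a cone $\K\subseteq X_u$, write $\K^*:=\{p\in X_u:\la p,w\ra\ge0\ \ \forall w\in\K\}$. The use of convex Lyapunov functions in Claim A follows an idea of \cite{Smi}.

\medskip
{\it Claim A: For every $j$ there is a positive definite function $\Phi_j$ on $X_u$, homogeneous of degree two, smooth with positive definite Hessian away from $0$, such that}
\begin{equation}\label{dual}
\la p,A_u\nabla\Phi_j(p)\ra<0\qquad\forall p\in\K_j^*\setminus\{0\}.
\end{equation}

By Theorem \ref{brammer}, there are trajectories $z_i(\cdot)$, with controls in $\K_j$, which steer the vectors of a basis and their opposites to $0$. We prolong them by $0$. The convex hull $K$ of all the points $\exp(t)z_i(t)$, $t\ge0$, is a compact neighborhood of $0$. Let $h$ be its support function.

Take $p\in\K_j^*\setminus\{0\}$. Each curve $\xi(t)=\exp(t)z_i(t)$ satisfies
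$$\frac d{dt}\la p,\xi\ra\ge\la p,(A_u+I)\xi\ra\quad\text{a.e.}$$
So $\la p,A_u\xi\ra\le-h(p)$ at every time at which $\la p,\xi\ra=h(p)$. Taking convex combinations, we get $\la p,A_uz\ra\le-h(p)<0$ for all $z\in\partial h(p)$.

Now put
$$\Phi_j(p):=\int h(Tp)^2\,\varrho(T)\,dT+\eta|p|^2,$$
where $\eta>0$ and $\varrho$ is a smooth probability density on matrices, supported near the identity. This function has the required regularity and convexity. As $\eta\to0$ and the support of $\varrho$ shrinks, it converges locally uniformly to $h^2$. By convexity, all limit points of its gradients, taken at points converging to $p$, lie in $\partial(h^2)(p)=2h(p)\partial h(p)$. Compactness of the unit sphere in $\K_j^*$ then gives \eqref{dual}. This proves Claim A.

\medskip
For $\tau\in[j,j+1]$, let $\Phi^\tau$ pass from $\Phi_{j+1}$ to $\Phi_{j+2}$ through convex combinations, in such a way that the whole family is smooth in $\tau$. Since $\K_{j+1}^*\subseteq\K_{j+2}^*$, it satisfies the inequality in \eqref{dual} on $\K^*_{\lfloor\tau\rfloor+1}\setminus\{0\}$.

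Let $V_\tau$ be the Legendre transform of $\Phi^\tau$. It is positive definite and homogeneous of degree two. It is jointly smooth for $z\ne0$, hence $C^1$ everywhere, and $\nabla V_\tau=(\nabla\Phi^\tau)^{-1}$. So for $z\neq0$ either $\nabla V_\tau(z)\notin\K^*_{\lfloor\tau\rfloor+1}$ or $\la\nabla V_\tau(z),A_uz\ra<0$. In both cases some $w\in\K_{\lfloor\tau\rfloor+1}$ satisfies $\la\nabla V_\tau(z),A_uz+w\ra<0$.

The same $w$ is admissible at nearby points $(z,\tau)$, because the cones decrease. A partition of unity thus gives a continuous homogeneous $w^1_\tau(z)\in\K_{\lfloor\tau\rfloor+1}$ with
\begin{equation}\label{w1}
\la\nabla V_\tau(z),A_uz+w^1_\tau(z)\ra<0\qquad\forall z\ne0 .
\end{equation}
Since $\la\nabla V_\tau(z),-z\ra<0$ as well, the field $A_uz+w^1_\tau(z)$ has degree $(-1)^{\dim X_u}$.

It remains to join $w^0_\tau$ to $w^1_\tau$, continuously in $\tau$. We use the variable $\xi=-A_uz$ and write $\omega(\xi)=w(z)$, so that $A_uz+w(z)=\omega(\xi)-\xi$. Let $\mathcal X(\K)$ be the space of continuous homogeneous maps $\omega:X_u\to\K$ with no fixed point other than $0$. The families $w^0_\tau,w^1_\tau$ become $\omega^0_\tau,\omega^1_\tau\in\mathcal X(\K_{\lfloor\tau\rfloor+1})$. The maps $\mathrm{id}-\omega^i_\tau$ have the same degree, which is $\pm1$.

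\medskip
{\it Claim B: The maps $\omega^0:=\omega^0_0$ and $\omega^1:=\omega^1_0$ are joined by a path in $\mathcal X(\K_0)$.}
\medskip

Let $\Sigma$ be the unit sphere of $\bar S\neq\{0\}$, and let $\Delta:=\Sigma\cap\K_0$. It suffices to find a homotopy on $\Delta$, with values in $\K_0$ and without fixed points. Indeed, Tietze's theorem, followed by the nearest point projection on $\K_0$, extends it to the unit sphere of $X_u$ with the prescribed end values. No point of that sphere outside $\Delta$ can be fixed, and we extend by homogeneity.

Put $v^i:=\omega^i-\mathrm{id}:\Sigma\to\bar S\setminus\{0\}$. By the reduction property of the degree, $v^0$ and $v^1$ have the same degree $\pm1$. If $\K_0=\bar S$, they are homotopic by Hopf's theorem, and we are done. This also holds when $\dim\bar S=1$, since degree $\pm1$ then determines both signs.

Suppose that $\K_0\ne\bar S$, so that $\Delta$ is a closed disc. Interiors are taken in $\bar S$. Fix $\mathbf n\in\operatorname{int}\K_0$. Adding a small multiple of $|\xi|\mathbf n$, we may assume that $\omega^i(\Sigma)\subset\operatorname{int}\K_0$.

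At $\xi\in\Delta':=\Sigma\setminus\operatorname{int}\K_0$, the vector $v^i(\xi)$ is not a nonpositive multiple of $\mathbf n$, for otherwise $\xi\in\operatorname{int}\K_0$. So a linear homotopy, cut off outside a small neighborhood of $\Delta'$, makes $v^i=\mathbf n$ on $\Delta'$ without creating zeros. On $\partial\Delta$ this homotopy points strictly into $\K_0$, because both $v^i$ and $\mathbf n$ do. The two resulting maps have the same degree, and hence are homotopic relative to $\Delta'$. If $\dim\bar S=1$, this again just says that the degree determines the sign on $\Delta$.

We have obtained a homotopy $v_s$ from $v^0$ to $v^1$ on $\Delta$ which has no zeros and points strictly inward on $\partial\Delta$. By compactness and convexity, $\xi+\delta v_s(\xi)\in\K_0$ for all $\xi\in\Delta$ and all $s$, if $\delta>0$ is small. Letting $\delta$ increase to $1$ at the two ends gives the desired homotopy. This proves Claim B.

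\medskip
{\it Claim C: There is an isotopy $\Psi_\tau$ of homogeneous homeomorphisms of $X_u$, with $\Psi_0=\mathrm{id}$, such that $\K_{j+1}\subseteq\Psi_\tau(\K_0)\subseteq\K_j$ for $\tau\in[j,j+1]$.}
\medskip

If all the cones equal $\bar S$, take the identity. Otherwise, choose $\mathbf n\in\operatorname{int}\K_{j+1}$ and a complement $S'$ of $\R\mathbf n$ in $\bar S$. Then $\K_j$ and $\K_{j+1}$ are the epigraphs, in the direction $\mathbf n$, of finite sublinear functions $h_0\le h_1$ on $S'$. Let $\xi\mapsto\xi'$ be a linear projection of $X_u$ on $S'$ which annihilates $\mathbf n$. The shears
$$\xi\mapsto\xi+t\,(h_1-h_0)(\xi')\,\mathbf n,\qquad t\in[0,1],$$
carry $\K_j$ onto $\K_{j+1}$ through intermediate cones. Composing them for $j=0,1,\dots$ proves Claim C.

\medskip
By Claim C, for $i=0,1$ the maps $\tilde\omega^i_\tau:=\Psi_\tau^{-1}\circ\omega^i_\tau\circ\Psi_\tau$ form continuous paths in $\mathcal X(\K_0)$. For each $\tau$, follow the first path from $\tilde\omega^0_\tau$ back to $\omega^0_0$, then the path of Claim B, and then the second path from $\omega^1_0$ to $\tilde\omega^1_\tau$. Conjugating back by $\Psi_\tau$, we obtain paths from $\omega^0_\tau$ to $\omega^1_\tau$ in $\mathcal X(\K_{\lfloor\tau\rfloor})$ which depend continuously on $\tau$.

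These paths define $w_{s,\tau}$ for $s\in[0,1/2]$, and there we set $\pi_{s,\tau}(z):=-A_uz-w_{s,\tau}(z)$. For $s\in[1/2,1]$, we keep $w_{s,\tau}=w^1_\tau$ and move $\pi_{s,\tau}$ linearly to $\nabla V_\tau$. By \eqref{w1}, the required inequality holds throughout.\qed

\begin{thebibliography}{99}

\bibitem{Art} {\sc Artstein, Z.} Stabilization with relaxed controls. {\em Nonlinear Anal. 7} (1983), 1163--1173.

\bibitem{Bra} {\sc Brammer, R.~F.} Controllability in linear autonomous systems with positive controllers. {\em SIAM J. Control 10} (1972), 339--353.

\bibitem{BR} {\sc Bressan, A., and Rampazzo, F.} Moving constraints as stabilizing controls in classical mechanics. {\em Arch. Ration. Mech. Anal. 196} (2010), 97--141.

\bibitem{Bro} {\sc Brockett, R.~W.} Asymptotic stability and feedback stabilization. In {\em Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.

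\bibitem{CMJ} {\sc Christopherson, B.~A., Mordukhovich, B.~S., and Jafari, F.} Continuous feedback stabilization of nonlinear control systems by composition operators. {\em ESAIM Control Optim. Calc. Var. 28} (2022), article 30.

\bibitem{Cor} {\sc Coron, J.-M.} A necessary condition for feedback stabilization. {\em Systems Control Lett. 14} (1990), 227--232.

\bibitem{CP} {\sc Coron, J.-M., and Praly, L.} Adding an integrator for the stabilization problem. {\em Systems Control Lett. 17} (1991), 89--104.

\bibitem{CR} {\sc Coron, J.-M., and Rosier, L.} A relation between continuous time-varying and discontinuous feedback stabilization. {\em J. Math. Systems Estim. Control 4} (1994), 67--84.

\bibitem{Gro} {\sc Gromov, M.} {\em Partial Differential Relations}. Springer, 1986.

\bibitem{Hir} {\sc Hirschorn, R.} Lower bounded control-Lyapunov functions. {\em Commun. Inf. Syst. 8} (2008), 399--412.

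\bibitem{JSJ} {\sc Jongeneel, W., Scolamiero, M., and Johansson, K.~H.} On necessary conditions for feedback stabilizability when the control space is a fiber bundle. arXiv:2611.12143 (2026).

\bibitem{Kaw} {\sc Kawski, M.} Stabilization of nonlinear systems in the plane. {\em Systems Control Lett. 12} (1989), 169--175.

\bibitem{LM} {\sc Lai, A.~C., and Motta, M.} Converse Lyapunov theorems for control systems with unbounded controls. arXiv:2109.04126 (2021).

\bibitem{LMR} {\sc Lai, A.~C., Motta, M., and Rampazzo, F.} Minimum Restraint Functions for unbounded dynamics: general and control-polynomial systems. arXiv:1606.02612 (2016).

\bibitem{MR} {\sc Motta, M., and Rampazzo, F.} Asymptotic controllability and optimal control. {\em J. Differential Equations 254} (2013), 2744--2763.

\bibitem{QL} {\sc Qian, C., and Lin, W.} A continuous feedback approach to global strong stabilization of nonlinear systems. {\em IEEE Trans. Automat. Control 46} (2001), 1061--1079.

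\bibitem{Smi} {\sc Smirnov, G.~V.} Stabilization by constrained controls. {\em SIAM J. Control Optim. 34} (1996), 1616--1649.

\bibitem{Son} {\sc Sontag, E.~D.} Stability and stabilization: discontinuities and the effect of disturbances. arXiv:math/9902026 (1999).

\bibitem{Spr} {\sc Spring, D.} {\em Convex Integration Theory}. Birkh\"auser, 1998.

\end{thebibliography}
\end{document}
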